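# A CLASSIFICATION OF SUBANALYTIC SMOOTHING RELAXATIONS FOR MPECs: STRONGLY STATIONARY SECOND ORDER LIMITS UNDER MPEC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relaxation schemes for mathematical programs with equilibrium constraints (MPECs) that relax each complementarity condition by means of a convex smoothing $\phi(\cdot,t)$ of the absolute value. For twice continuously differentiable, globally subanalytic $\phi$, we determine exactly which schemes have the following property: for every MPEC with analytic data, each limit of second order points of the relaxed problems that satisfies the MPEC-LICQ is strongly stationary. The criterion consists of three conditions on the width of the relaxed set near its corner. When it holds, no strict complementarity is needed, and the subproblems may be solved with a tolerance whose order is sharp. A strict form of the criterion characterizes the schemes that have the property for all $C^2$ data along absolutely continuous solution paths. Within this class, no scheme that is exact outside a shrinking neighbourhood of the corner has the property, whereas exactness outside any fixed neighbourhood is compatible with it. For $\phi(z,t)=t\theta(z/t)$ with $\theta(u)-|u|\to0$, the property holds if and only if $\theta''(u)$ is comparable to $(1+|u|)^{-2-a}$ with $0<a\le1$.

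**1. Introduction.** This paper is about the limit points of relaxation methods for the mathematical program with equilibrium constraints (MPEC)

$$(1.1)\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le x_1\perp x_2\ge0 .$$

The variable is $x=(x_0,x_1,x_2)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^p$, and the data $f,g,h$ are at least of class $C^2$. A relaxation method enlarges the complementarity set by an amount controlled by a parameter $t>0$, solves the resulting nonlinear program, and lets $t$ tend to zero. One hopes to reach a point without feasible descent directions. Under the linear independence constraint qualification for MPECs (MPEC-LICQ), these are the strongly stationary points [SS00].

Many shapes have been proposed for the enlarged set. Scholtes [Sch01] uses $x_{1j}x_{2j}\le t$. Steffensen and Ulbrich [SU10] write complementarity as $x_{1j}+x_{2j}=|x_{1j}-x_{2j}|$ and smooth the absolute value on $[-t,t]$ only. Their scheme is *exact*: a strongly stationary point is a KKT point of the relaxed problem for all small $t$. Further schemes are given in [KDB09, KS13]. They are compared in [HKS13, NPD23] and, for inexact subproblem solutions, in [KS15].

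Under the MPEC-LICQ and second order conditions on the subproblems, the theorems in [Sch01, SU10] give M-stationary limits, at which descent directions may still exist. Strong stationarity has been obtained by adding a hypothesis on the limit or on the sequence, such as nonvanishing biactive multipliers [Sch01, LS25, LS26] or asymptotic weak nondegeneracy [FP99]. Other methods avoid descent directions by penalization [ATW07] or by explicit changes of branch [NL25, BM26].

We ask when the shape of the relaxed set alone guarantees strong stationarity. Following the construction in [SU10], we consider all schemes

$$x_{1j}\ge0,\qquad x_{2j}\ge0,\qquad x_{1j}+x_{2j}\le\phi(x_{1j}-x_{2j},t),$$

where $\phi$ is a globally subanalytic $C^2$ smoothing of $|z|$ that is convex in $z$. Theorem 5.1 gives a necessary and sufficient condition on $\phi$ for the limits of second order points to be strongly stationary whenever the data are analytic and the MPEC-LICQ holds. Theorem 5.2 does the same for $C^2$ data and solution paths. One part of the condition limits the accuracy of a scheme: the width of the relaxed set at a small fixed distance from the corner must be at least of the order of the *square* of its width at the corner.

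Consequently, the local scheme of [SU10] fails, and so do the smoothings with exponentially decaying tails. The hyperbola of Scholtes lies on the border, since it passes the first test and fails the second. Smoothings with heavier power tails pass both. Exactness for the well separated components can be retained if the radius of the relaxed zone is kept fixed while its depth tends to zero.

The proofs rest on a differential inequality along solution paths and on a converse, which constructs an MPEC from a prescribed path. The inequality is a variant of the second order upper estimate for value functions in parametric optimization [BS00]. Curve selection has been used for other perturbation questions in [GP02, BHP18]. Our classification concerns one smoothing function and one parameter for all pairs. It does not cover aggregated constraints, individually updated parameters, or the nonsmooth sets of [KDB09, KS13].

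**2. Preliminaries.** For a feasible point $\bar x$ of (1.1), let $I_g$, $I_1$ and $I_2$ index the vanishing components of $g(\bar x)$, $\bar x_1$ and $\bar x_2$, and let $J=I_1\cap I_2$ be the biactive set. The unit vectors belonging to $x_{1j}$ and $x_{2j}$ are $e_{1j}$ and $e_{2j}$. We put $z_j=x_{1j}-x_{2j}$ and $\bar e_j=e_{1j}-e_{2j}$.

DEFINITION 2.1. The *MPEC-LICQ* holds at $\bar x$ if the vectors $\nabla g_i(\bar x)$ $(i\in I_g)$, all $\nabla h_i(\bar x)$, $e_{1j}$ $(j\in I_1)$ and $e_{2j}$ $(j\in I_2)$ are linearly independent.

DEFINITION 2.2. The point $\bar x$ is *strongly stationary* if $\nabla f(\bar x)$ is a linear combination of these vectors in which $\nabla g_i(\bar x)$ $(i\in I_g)$ and $e_{1j},e_{2j}$ $(j\in J)$ have nonnegative coefficients. It is *B-stationary* if $\nabla f(\bar x)^Td\ge0$ for every tangent direction $d$ of the feasible set.

Strong stationarity implies B-stationarity, and the two agree under the MPEC-LICQ [SS00].

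Throughout, $s=\log t$. A dot denotes $d/ds=t\,d/dt$, and a subscript $s$ denotes $t\,\partial/\partial t$. We write $F\asymp G$ if $F=O(G)$ and $G=O(F)$. Statements about functions of $t$ are meant for small $t>0$.

*Subanalytic* always means globally subanalytic. This class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes. It is closed under definitions by first order formulas, in particular under differentiation and maximization. An *arc* is a subanalytic function of $t$ with a finite limit at $t=0$. We need three known facts. For the first two see [DM96]. The third is the preparation theorem [LR97] on the cell adjacent to the $z$-axis, combined with the first.

**(T1)** A subanalytic function $F(t)$ has a convergent Puiseux expansion at $0$. Thus either $F\equiv0$, or $F\sim ct^\gamma$ and $\dot F/F\to\gamma$ with $c\neq0$ and $\gamma\in\mathbb Q$. In particular, $\dot F\to0$ if $F$ is bounded, and $\dot F=F+o(t)$ if $F=O(t)$.

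**(T2)** If $(\bar v,0)$ lies in the closure of a subanalytic set $S\subset\mathbb R^k\times(0,\infty)$, then there is an arc $v(t)\to\bar v$ with $(v(t),t)\in S$.

**(T3)** For a subanalytic function $F(z,t)$ of small positive arguments, there are positive integers $l,N$ such that, on $\Omega=\{0<z<z_0,\ 0<t<z^{lN+1}\}$ with $z_0$ small, either $F\equiv0$ or

$$F(z,t)=t^{b}z^{-a}\,U\big(z^{1/l},\,t^{1/l}z^{-N}\big).$$

Here $a,b\in\mathbb Q$, and $U$ is analytic near the origin with $U(0,0)\ne0$.

**3. Relaxation.** A scheme is specified by a function $\phi:\mathbb R\times(0,\bar t)\to\mathbb R$. The following conditions are in force in Sections 3–5.

ASSUMPTIONS 3.1.

1. $\phi$ is of class $C^2$ and subanalytic.
2. $\phi(\cdot,t)$ is convex, $\phi(z,t)\ge|z|$, and $|\phi_z|\le1$.
3. $\phi(0,t)\to0$ as $t\to0$.

The relaxed problem is

$$R(t)\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad h(x)=0,\quad x_1,x_2\ge0,\quad \Phi(x,t)\le0,$$

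where $\Phi_j(x,t)=x_{1j}+x_{2j}-\phi(z_j,t)$. We call

$$w(z,t)=\phi(z,t)-|z|$$

the *width*, because $\Phi_j\le0$ means $2\min(x_{1j},x_{2j})\le w(z_j,t)$. Smoothness gives $w(0,t)>0$. On each half-line, $w(\cdot,t)$ is convex and nonincreasing in $|z|$. Hence

$$(3.1)\qquad w(z,t)+|w_z(z,t)|\,|z-z'|\le w(z',t)\qquad\text{for } z\neq0 \text{ and } z' \text{ between } 0 \text{ and } z.$$

A *reparametrization* replaces $t$ by a positive rational power of $t$. It preserves Assumptions 3.1 and the family of relaxed problems.

Write $G=(-g,h,-x_1,-x_2,\Phi)$ for the constraint functions and $\mathcal L=f+y^TG$ for the Lagrangian. The component of $y$ belonging to $\Phi_j$ is denoted by $\xi_j$. Gradients and Hessians refer to $x$.

DEFINITION 3.1. Let $\varepsilon\ge0$. A *working set* $\mathcal A$ is a set of constraints that contains all equations and never contains $\Phi_j$ together with a bound of the pair $j$. We call $x$ an *$\varepsilon$-second order point* of $R(t)$ if there are a working set $\mathcal A$ and a multiplier $y$ such that

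1. $G_i\le\varepsilon$ for all $i$, and $|G_i|\le\varepsilon$ for $i\in\mathcal A$;
2. $y_i\ge0$ for all inequalities, $y_i=0$ for $i\notin\mathcal A$, and $\|\nabla\mathcal L\|\le\varepsilon$;
3. $d^T\nabla^2\mathcal L\,d\ge-\varepsilon\|d\|^2$ whenever $\nabla G_i^Td=0$ for all $i\in\mathcal A$.

For $\varepsilon=0$ we speak of a *second order point*.

The restriction on $\mathcal A$ loses nothing when $\varepsilon=0$. Indeed, suppose that $\Phi_j$ and, say, $x_{2j}$ both vanish. Then $z_j>0$ and $w(\cdot,t)=0$ on $[z_j,\infty)$, so $\nabla\Phi_j=2e_{2j}$ and $\nabla^2\Phi_j=0$. One of the two constraints can therefore carry the combined multiplier. In particular, a KKT point satisfying the second order sufficient condition (SOSC) is a second order point.

The criterion that we shall establish is the following.

DEFINITION 3.2. Consider the conditions

**(W1)** $w(z,t)=O(t)$ for each fixed $z\ne0$, and $w(z,t)/t\to\infty$ as $(z,t)\to(0,0)$;

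**(W2)** $w(0,t)\le K\sqrt t$;

**(W3)** $\phi_{ss}+K\big(t\phi_{zz}+\sqrt t\,|\phi_{sz}|\big)\ge(1-\delta)\phi_s$.

We call $\phi$ *wide* if (W1) holds and, for every $\delta\in(0,1)$, there is a $K>0$ such that (W2) and (W3) hold near $(0,0)$. We call it *strictly wide* if, moreover, every $K>0$ will do. The neighbourhood may depend on $\delta$ and $K$.

Condition (W1) fixes the scale of the parameter and requires the set to flare out towards the corner. Condition (W2) limits its size at the corner. Since $\phi_{ss}-\phi_s=t^2w_{tt}$, condition (W3) asks that the width be almost convex in $t$, except where the boundary bends or turns rapidly.

For example, $x_{1j}x_{2j}\le t$ corresponds to $\phi=\sqrt{z^2+4t}$. Here (W1) holds, $w(0,t)=2\sqrt t$, and $\phi_{ss}+t\phi_{zz}=\phi_s$. This function is wide but not strictly wide.

We abbreviate

$$Q(\zeta)=\phi_{ss}+2\phi_{sz}\zeta+\phi_{zz}\zeta^2 .$$

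LEMMA 3.1. *Let $z(t)\to\bar z$ be an arc, and evaluate all functions at $(z(t),t)$.*

1. *If $\bar z=0$, then $\phi_s\ge0$, $w=O(\phi_s)$ and $\phi_s=O(w(0,t))$.*
2. *If $\bar z\ne0$ and (W1) holds, then $\phi_s=O(t)$, and $Q(\zeta(t))\ge\phi_s-o(t)$ for every function $\zeta(t)\to0$.*

*Proof.* Put $W(t)=w(z(t),t)$. If $z\equiv0$, then $\phi_s=\dot W$ and the claim follows from (T1). Otherwise put $P(t)=w_z(z(t),t)$, so that $\phi_s=\dot W-P\dot z$.

Let $\bar z=0$. By (T1), both $\dot W$ and $-P\dot z$ are nonnegative, and they are comparable to $W$ and $|Pz|$, respectively. Part 1 now follows from (3.1) with $z'=0$.

Let $\bar z\ne0$. Then (3.1) with $z'=\bar z/2$ gives $W,P=O(t)$. Hence $\dot P=O(t)$, and $S(t):=\phi_s(z(t),t)$ satisfies $S=O(t)$ and $\dot S=S+o(t)$. From $\dot S=\phi_{ss}+\phi_{sz}\dot z$ and $\dot P=\phi_{sz}+\phi_{zz}\dot z$ we obtain

$$Q(\zeta)=\dot S+\dot P\,(2\zeta-\dot z)+\phi_{zz}(\zeta-\dot z)^2 .$$

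Since $\phi_{zz}\ge0$ and $\dot z\to0$, part 2 follows. □

We also record what (T3) says about $w$ on each side of $z=0$. Either $w\equiv0$ on the corresponding region $\Omega_\pm$, in which case we set $b_\pm=\infty$, or there are exponents $a=a_\pm$ and $b=b_\pm$ such that, on $\Omega_\pm$,

$$(3.2)\qquad\begin{aligned}&w\asymp t^b|z|^{-a},&& zw_z=(-a+\omega)w,&& z^2\phi_{zz}=O(w),\\ &\phi_s=(b+\omega)w,&&\phi_{ss}=(b^2+\omega)w,&& z\phi_{sz}=(-ab+\omega)w.\end{aligned}$$

Each $\omega$ stands for a term of order $O(|z|^{1/l})$. We have $b>0$ because $w\to0$ as $t\to0$, and $a\ge0$ because $zw_z\le0$.

**4. Properties of the Relaxation.** In the first two lemmas, $\bar x$ is a feasible point of (1.1) at which the MPEC-LICQ holds, and $(x,t,\varepsilon)$ is sufficiently close to $(\bar x,0,0)$. A superscript $j$ indicates evaluation at $(z_j,t)$.

LEMMA 4.1. *There is a constant $C$ such that the following holds at every $\varepsilon$-second order point. The matrix with the rows*

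$$\nabla G_i^T\quad(i\in\mathcal A),\qquad \bar e_j^T\quad(j\in J,\ \Phi_j\in\mathcal A)$$

*has a right inverse of norm at most $C$, and $\|y\|\le C$. If such points converge to $\bar x$ with $t,\varepsilon\to0$ and $\xi_j\to0$ for all $j\in J$, then $\bar x$ is strongly stationary.*

*Proof.* The bounds and the components of $g$ that belong to $\mathcal A$ are active at $\bar x$. Moreover,

$$\nabla\Phi_j=(1-\phi_z^j)e_{1j}+(1+\phi_z^j)e_{2j}.$$

A pair $j\notin J$, say with $\bar x_{1j}>0$, contributes at most one row. This row is $-e_{2j}$ or $\nabla\Phi_j$, and the latter tends to $2e_{2j}$ by (3.1). A pair $j\in J$ contributes either some of $-e_{1j},-e_{2j}$, or the two rows $\nabla\Phi_j$ and $\bar e_j$. The latter arise from $e_{1j},e_{2j}$ by a bounded transformation with determinant $-2$.

The MPEC-LICQ thus gives the bound on a right inverse, and with it the bound on $y$. The last assertion follows by passing to the limit in $\|\nabla\mathcal L\|\le\varepsilon$ along a subsequence on which $y$ converges. □

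The same argument shows that local minimizers of $R(t)$ near $\bar x$ are second order points. Wherever $\Phi_j$ and a bound are both active, replace the two inequalities by the equation for that bound. The point remains a local minimizer, the standard LICQ holds, and the usual second order necessary conditions apply.

The quantity that governs the limit is

$$\Xi=\sum_{j=1}^p\xi_j\phi_s^j .$$

Along a smooth path of KKT points, $-\Xi$ is the derivative of the objective value with respect to $s$.

LEMMA 4.2. *Let $(x(\cdot),y(\cdot))$ be differentiable at $t$. Suppose that $x(t)$ is an $\varepsilon$-second order point with multiplier $y(t)$ and working set $\mathcal A$, and that $\dot y_i=0$ for $i\notin\mathcal A$. Let $r=\nabla\mathcal L$ along the path. For any numbers $\zeta_j$ $(j\in J)$ there is a vector $u$ such that $\bar e_j^Tu=\zeta_j$ for all $j\in J$ with $\xi_j>0$,*

$$(4.1)\qquad \|u\|\le C\Big(\|\dot G_{\mathcal A}\|+\sum_{j=1}^p|\phi_s^j|+\sum_{j\in J}|\zeta_j|\Big),$$

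*and*

$$(4.2)\qquad \dot\Xi\ \ge\ \sum_{j=1}^p\xi_jQ^j(\bar e_j^Tu)-C\|u\|^2-E .$$

*Here $E=\varepsilon\|\dot x-u\|^2+(\dot x-2u)^T\dot r+\dot y_{\mathcal A}^T\dot G_{\mathcal A}$, and $C$ does not depend on the path or on the $\zeta_j$.*

*Proof.* We have $\nabla\Phi_j^T\dot x=\dot\Phi_j+\phi_s^j$, and $\nabla G_i^T\dot x=\dot G_i$ for the other constraints. Lemma 4.1 provides a vector $u$ that satisfies (4.1), takes the prescribed values $\zeta_j$, and has $\nabla G_i^Tu=\nabla G_i^T\dot x$ for $i\in\mathcal A$.

The Hessian of the Lagrangian is

$$H=H_0-\sum_j\xi_j\phi_{zz}^j\,\bar e_j\bar e_j^T,$$

where $H_0$ collects the terms of $f,g,h$ and is bounded. Differentiation of $r$ gives

$$H\dot x=\dot r-\sum_{i\in\mathcal A}\dot y_i\nabla G_i+\sum_j\xi_j\phi_{sz}^j\,\bar e_j .$$

Put $d=\dot x-u$. Then $d^THd=(\dot x-2u)^TH\dot x+u^THu$, and $\nabla G_i^T(\dot x-2u)=-\nabla G_i^T\dot x$ for $i\in\mathcal A$. Using

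$$\dot\Xi=\sum_j\big(\dot\xi_j\phi_s^j+\xi_j\phi_{ss}^j+\xi_j\phi_{sz}^j\dot z_j\big),$$

we find

$$d^THd=(\dot x-2u)^T\dot r+\dot y_{\mathcal A}^T\dot G_{\mathcal A}+\dot\Xi-\sum_j\xi_jQ^j(\bar e_j^Tu)+u^TH_0u .$$

Since $d^THd\ge-\varepsilon\|d\|^2$ by Definition 3.1, this proves (4.2). □

We now turn to the converse question of which paths can occur. A couple $(z(t),\xi(t))$ of smooth functions is called *admissible* if $z\to0$, $\xi$ is positive and bounded, and $\xi\phi_{zz}\le1$. Its *margin* is

$$\Delta=\dot\xi\,\phi_s+\xi\phi_{sz}\dot z+2\phi_s^2-\xi^2\phi_{sz}^2 .$$

LEMMA 4.3. *Let $(z_j,\xi_j)$, $j=1,\dots,p$, be admissible, with $\xi_1\to1$ and $\sum_j\Delta_j>0$. Suppose that there is a smooth change of parameter $t=T(x_0)$, $x_0>0$, with $T'>0$ and $T(0+)=0$, after which*

$$(4.3)\qquad z_j,\qquad \xi_j,\qquad \phi^j,\qquad \phi_z^j,\qquad V(t)=-\int_0^t\Xi(t')\,\frac{dt'}{t'}$$

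*extend to analytic (respectively $C^\infty$) functions near $x_0=0$.*

*Then there is an MPEC in $\mathbb R^{1+2p}$ without $g$ and $h$, whose objective is analytic (respectively $C^\infty$) near the origin, with the following property. The problems $R(t)$ have a smooth path of KKT points that satisfy the SOSC and $2\min(x_{1j},x_{2j})=w(z_j(t),t)$. This path converges to the origin, which satisfies the MPEC-LICQ and is not B-stationary.*

*If all $z_j$ and $\xi_j$ are subanalytic, then analytic extensions exist.*

*Proof.* The last statement follows from (T1) with $T(x_0)=x_0^k$ for a suitable integer $k$, because $\Xi\to0$ by Lemma 3.1.

Let a hat mark a function of the path evaluated at $t'=T(x_0)$, or its extension. Near the origin define

$$u_j=x_{1j}-x_{2j}-\hat z_j,\qquad v_j=x_{1j}+x_{2j}-\hat\phi^j-\hat\phi_z^j\,u_j,$$

$$f(x)=\hat V+\sum_j\big(-\hat\xi_jv_j+u_j^2+v_j^2\big).$$

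A cutoff extends $f$ smoothly to the whole space.

Fix $t$. On the manifold $\Phi(x,t)=0$, the quantities $\sigma=\log(t'/t)$ and $u_1,\dots,u_p$ are local coordinates. Let $x(t)$ be the point at which they all vanish. It is feasible for $R(t)$, has the stated values of $\min(x_{1j},x_{2j})$, and tends to the origin as $t\to0$.

On the manifold we have $x_{1j}+x_{2j}=\phi(\hat z_j+u_j,t)$. We expand this about $(\hat z_j,\log t')$ and use $\dot V=-\Xi$. Up to terms $o(\sigma^2+\|u\|^2)$,

$$v_j=-\hat\phi_s^j\sigma+\tfrac12\big(\phi_{ss}^j\sigma^2-2\phi_{sz}^j\sigma u_j+\phi_{zz}^ju_j^2\big),\qquad \hat V+\hat\Xi\sigma=V+\tfrac12\dot\Xi\sigma^2 .$$

Thus $2(f-V)$ has no linear part on the manifold, and its quadratic part is

$$\Big(\dot\Xi+\sum_j\big(2(\phi_s^j)^2-\xi_j\phi_{ss}^j\big)\Big)\sigma^2+\sum_j\Big(2\xi_j\phi_{sz}^j\sigma u_j+(2-\xi_j\phi_{zz}^j)u_j^2\Big).$$

Since $\xi_j\phi_{zz}^j\le1$, this form is at least

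$$\Big(\sum_j\Delta_j\Big)\sigma^2+\sum_j\big(u_j+\xi_j\phi_{sz}^j\sigma\big)^2,$$

which is positive definite.

Furthermore, $\nabla f(x(t))^T(e_{1j}+e_{2j})=-2\xi_j$ and $\nabla\Phi_j^T(e_{1j}+e_{2j})=2$. Hence $x(t)$ is a KKT point with the multipliers $\xi_j>0$, and the SOSC holds. In the limit, $\nabla f(0)^T(e_{11}+e_{21})=-2$. One of the feasible directions $e_{11},e_{21}$ is therefore a descent direction. □

Only the sum of the margins matters in Lemma 4.3. A pair with a large margin can thus stabilize another pair that approaches the corner with a multiplier of the wrong sign. The next lemma supplies such margins when (W2) or (W3) fails.

LEMMA 4.4. *In the following statements, $c$ and $\eta$ denote suitable positive constants.*

1. *There is an admissible subanalytic couple with $z\equiv0$ and $\Delta\ge c\,w(0,t)^2$.*
2. *Suppose that $w(z,t)/t\to\infty$ as $(z,t)\to(0,0)$, and fix $\delta\in(0,1)$. If, for some $K>0$, (W3) fails arbitrarily close to $(0,0)$, then there is an admissible subanalytic couple with $\Delta\ge ct$. If this happens for every $K>0$, then there is one with $\Delta\ge ct^{1-\eta}$.*

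*Proof.* For part 1, take $\xi=t^L$ with $L$ a large integer. Then $\xi\phi_{zz}\le1$ and $\Delta\ge\phi_s^2\asymp w(0,t)^2$.

For part 2, (T2) gives an arc $z(t)\to0$ along which (W3) fails. In the first situation $K$ is constant. In the second we apply (T2) to $(z,1/K)$, and we may then take $K=t^{-\eta}$ for any small rational $\eta>0$. By Lemma 3.1, $\phi_s/t\to\infty$ along the arc. In the second situation we choose $\eta<\delta/2$ so small that $\phi_s\ge t^{1-2\eta}$. In both situations,

$$D:=(1-\tfrac\delta2)\phi_s-\phi_{ss}>\tfrac\delta2\phi_s+K\big(t\phi_{zz}+\sqrt t\,|\phi_{sz}|\big).$$

Put $B=\min(K,K^2)/2$ and $\xi=Bt/D$. Then

$$\xi\to0,\qquad \xi\phi_{zz}\le B/K\le1,\qquad \xi^2\phi_{sz}^2\le B^2t/K^2\le Bt/2 .$$

The positive function $X=\xi\phi_s$ is $O(Bt)$, so its leading exponent exceeds $1-\delta/2$. Hence $\dot X\ge(1-\delta/2)X$, and

$$\dot\xi\,\phi_s+\xi\phi_{sz}\dot z=\dot X-\xi\phi_{ss}\ge\xi D=Bt .$$

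Therefore $\Delta\ge Bt/2$. □

**5. Convergence.** Any limit of $\varepsilon_k$-second order points of $R(t_k)$ with $t_k,\varepsilon_k\to0$ is feasible for (1.1), because $w(z,t)\le w(0,t)\to0$. The first theorem determines when such limits are strongly stationary.

THEOREM 5.1. *Under Assumptions 3.1, the following statements are equivalent.*

1. *For every MPEC the following holds. If second order points $x^k$ of $R(t_k)$, $t_k\to0$, converge to a point $\bar x$ at which the MPEC-LICQ holds and near which the data are analytic, then $\bar x$ is strongly stationary.*
2. *Statement 1 holds for those sequences whose members are KKT points that satisfy the SOSC and violate complementarity.*
3. *A reparametrization of $\phi$ is wide.*

*If $\phi$ itself is wide, then statement 1 also holds for $\varepsilon_k$-second order points with $\varepsilon_k=O(t_k)$.*

*Proof.* Clearly 1 implies 2.

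*3 implies 1, including the inexact case.* Let $\phi$ be wide and $\varepsilon_k\le C_0t_k$. After passing to a subsequence, the working set is constant and the multipliers converge to some $\bar y$. By Lemma 4.1 it suffices to prove $\bar\xi_j=0$ for $j\in J$. Suppose that this fails for some $j$.

Consider the triples $(x,y,t)$, with $x$ in a small box around $\bar x$, that satisfy Definition 3.1 for this working set and $\varepsilon=C_0t$. They form a subanalytic set. By (T2), it contains an arc $(x(t),y(t))\to(\bar x,\bar y)$. By (T1), $\dot x,\dot y\to0$ and $\dot r,\dot G_{\mathcal A}=O(t)$. Lemma 3.1, (W1) and (W2) give

$$\phi_s^j/t\to\infty\ \text{ and }\ \phi_s^j=O(\sqrt t)\quad(j\in J),\qquad \phi_s^j=O(t)\quad(j\notin J).$$

Hence $\Xi/t\to\infty$, and so $\dot\Xi/\Xi\to\gamma$ for some $\gamma<1$.

Choose $\delta\in(0,1)$ with $\gamma<1-\delta$, and a corresponding $K\ge1$ in (W3). Apply Lemma 4.2 with $\zeta_j=\pm K\sqrt t$, where the sign makes $\phi_{sz}^j\zeta_j\ge0$. Then $u=O(\sqrt t)$ and $E=O(t)$. For $j\in J$, condition (W3) gives $Q^j(\zeta_j)\ge(1-\delta)\phi_s^j$. For $j\notin J$, Lemma 3.1 gives $Q^j(\bar e_j^Tu)\ge-O(t)$. Thus (4.2) yields

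$$\dot\Xi\ge(1-\delta)\Xi-O(t).$$

Division by $\Xi$ gives $\gamma\ge1-\delta$, a contradiction.

*2 implies 3.* Suppose that no reparametrization is wide. We construct subanalytic couples as required in Lemma 4.3, with $w(z_j,t)>0$ for at least one $j$. This contradicts statement 2. Exchanging $x_1$ and $x_2$ if necessary, we may assume $b_+\ge b_-$. Below, $\beta>0$ is rational and small, so that $(\pm t^\beta,t)\in\Omega_\pm$.

*Case 1: $b_+=\infty$.* The couple $(t^\beta,1)$ is admissible and has margin zero. We combine it with the couple from Lemma 4.4(1).

In the remaining cases we reparametrize so that $b_+=1$.

*Case 2: one side has $b=1$ and $a=0$.* On that side we take the single couple $(\pm t^\beta,1+t^\eta)$, with $\beta<1/3$ and rational $\eta\in(0,\beta/l)$. By (3.2),

$$\phi_{zz}\to0,\qquad \dot\xi\phi_s\asymp t^{1+\eta},\qquad \phi_{sz}\dot z=O(t^{1+\beta/l}),\qquad \phi_{sz}^2=O(t^{2-2\beta}).$$

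The positive term $\dot\xi\phi_s$ dominates, so the couple is admissible and its margin is positive.

*Case 3: each side has $b<1$ or $a>0$.* Then $\lim_{z\to0}\liminf_{t\to0}w/t=\infty$. Monotonicity in $|z|$ gives $w/t\to\infty$ as $(z,t)\to(0,0)$. We claim that either (W2) fails for every $K$, or there is a $\delta$ for which (W3) fails for every $K$.

If $b_-=1$, then (W1) holds, and the claim only says that $\phi$ is not wide. If $b_-<1$, fix a small $z<0$ and let $t\to0$. By (3.2),

$$\phi_{ss}/\phi_s=b_-+O(|z|^{1/l}),\qquad \big(t\phi_{zz}+\sqrt t\,|\phi_{sz}|\big)/\phi_s\to0 .$$

So (W3) fails for $\delta=(1-b_-)/2$ and every $K$. This proves the claim.

Lemma 4.4 and (T1) now provide a couple with $\Delta_2\ge ct^{1-\eta}$ for some $\eta>0$. By (3.2), the couple $(z_1,\xi_1)=(t^\beta,1)$ is admissible for small $\beta$, has $w>0$, and satisfies $\Delta_1\ge-O(t^{1-a_+\beta})$. If $a_+\beta<\eta$, then $\Delta_1+\Delta_2>0$. □

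By statement 2, the failure of a scheme is not avoided by stopping as soon as an iterate is feasible. In the second theorem, analyticity is dropped and the iterates are required to lie on a path.

THEOREM 5.2. *Under Assumptions 3.1, the following statements are equivalent.*

1. *For every MPEC with $C^2$ data the following holds. If $x(t)$, $0<t<t_0$, is a locally absolutely continuous path of second order points of $R(t)$, and it converges as $t\to0$ to a point $\bar x$ at which the MPEC-LICQ holds, then $\bar x$ is strongly stationary.*
2. *Statement 1 holds for $C^\infty$ data and smooth paths of KKT points that satisfy the SOSC.*
3. *A reparametrization of $\phi$ is strictly wide.*

*Proof.* Again 1 implies 2.

*3 implies 1.* Let $\phi$ be strictly wide. The path need not be subanalytic, so we first make the estimates on $\phi$ uniform. Let $I$ be a compact interval containing all $\bar z_j$ in its interior. Let $I'\subset I\setminus\{0\}$ be a union of small compact intervals centred at the $\bar z_j$ with $j\notin J$. Consider

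$$\max_{z\in I}\frac{|\phi_s|}{\sqrt t},\qquad \max_{z\in I}\frac{(\phi_s-\phi_{ss})_+}{t\phi_{zz}+\sqrt t\,|\phi_{sz}|+|\phi_s|+t},\qquad \max_{z\in I',\ |\zeta|\le\sqrt t}\frac{(\phi_s-Q(\zeta))_+}{t}.$$

These are subanalytic functions of $t$, and by (T2) each maximum is attained along an arc. They tend to zero by Lemma 3.1 and by (W2) and (W3) with arbitrarily small $K=\delta$. Hence all three are at most $t^{2\kappa}$ for some $\kappa>0$. In the same way, Lemma 3.1 and (T2) show that $\phi_s=O(t)$ uniformly on $I'$, and that $\phi_s/t\to\infty$ as $(z,t)\to(0,0)$.

Next we show that the multiplier $y(t)$ is locally absolutely continuous for small $t$. By the proof of Lemma 4.1, the active gradients are linearly independent, except that $\nabla\Phi_j$ and the gradient of a bound may be negative multiples of each other. Only one of the two then has a nonzero multiplier. Under this normalization $y(t)$ is unique, and by boundedness it is continuous. For each working set, the multiplier is given by a least squares formula that is $C^1$ in $(x,t)$. Thus $y$ is a continuous selection from finitely many locally absolutely continuous functions, which proves the assertion.

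At almost every $t$, the functions $x$ and $y$ are differentiable. There we have $\dot r=0$, $\dot G_{\mathcal A}=0$, and $\dot y_i=0$ for $i\notin\mathcal A$, because a function of one sign has derivative zero at its zeros. Lemma 4.2 therefore applies with $E=0$. Choose $\zeta_j=\pm t^{1/2+\kappa}$ with $\phi_{sz}^j\zeta_j\ge0$. Then $u=O(t^{1/2+\kappa})$, and the uniform estimates give

$$Q^j(\bar e_j^Tu)\ge\phi_s^j-t^{2\kappa}\big(|\phi_s^j|+t\big)\qquad\text{whenever }\xi_j>0 .$$

Since $\sum_j\xi_j|\phi_s^j|\le\Xi+O(t)$, we obtain

$$\dot\Xi\ge(1-t^{2\kappa})\Xi-Ct^{1+2\kappa}\qquad\text{almost everywhere.}$$

The function $X=t^{-1}\exp\big(t^{2\kappa}/(2\kappa)\big)\,\Xi$ thus satisfies $\dot X\ge-C't^{2\kappa}$. Integration with respect to $s$, from $\log t$ to a fixed value, shows that $X$ is bounded above. Hence $\xi_j\phi_s^j=O(t)$ for $j\in J$, and so $\xi_j\to0$. Lemma 4.1 gives strong stationarity.

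*2 implies 3.* The counterexamples in the proof of Theorem 5.1 are smooth paths. We may therefore assume that $\phi$ is wide. If it is not strictly wide, Lemma 4.4 and (T1) give a subanalytic couple with $\Delta_2\ge ct$. Choose $\beta>0$ with $a_+\beta<1$, and put

$$z_1=|\log t|^{-\beta},\qquad \xi_1=1 .$$

Then $(z_1,t)\in\Omega_+$ and $\dot z_1=\beta z_1/|\log t|$. By (3.2),

$$\phi_{zz}\to0,\qquad \phi_{sz}\dot z_1=O\big(t|\log t|^{a_+\beta-1}\big)=o(t),\qquad \phi_{sz}^2=o(t).$$

Hence $\Delta_1+\Delta_2>0$.

Take $T(x_0)=\exp(-x_0^{-1/\beta})$, so that $z_1=x_0$. By (T1) and (T3), each function in (4.3) is the sum of an affine function of $x_0$ and a function that tends to zero with all its derivatives as $x_0\downarrow0$. It therefore has a $C^\infty$ extension, and Lemma 4.3 contradicts statement 2. □

The next example shows that the tolerance, the constraint qualification and the restriction to paths are needed.

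EXAMPLE 5.1. Let $p=1$.

(a) Let $\phi$ be wide and $f=-x_2$. At a point with $\Phi=0$ and $(z,t)\in\Omega_+$, take $\xi=1/2$. By (3.2), both $\nabla\mathcal L$ and $\nabla^2\mathcal L$ are $O(tz^{-a_+-2})$. If $\varepsilon_k/t_k\to\infty$, we let $z_k\to0$ slowly enough and obtain $\varepsilon_k$-second order points that converge to the origin, which is not B-stationary. The order $O(t_k)$ is therefore sharp.

(b) Let $\phi$ be even in $z$, and minimize $x_0$ subject to complementarity and

$$x_0+2x_1+x_2\ge0,\qquad x_0+x_1+2x_2\ge0 .$$

For given $z$, the least feasible value of $x_0$ in $R(t)$ is $\frac12|z|-\frac32\phi(z,t)$. So $z=0$ gives a strict local minimizer, at which the three active gradients are independent. These points converge to the origin, where $(-1,1,0)$ is a feasible descent direction. Since the data are affine, the MPEC-LICQ cannot be replaced by the constant rank condition of [SU10].

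(c) Let $f=\psi(x_1)-x_2$, where the smooth function $\psi$ has positive strict local minimizers accumulating at $0$. Such oscillating objectives are a known device, cf. [ATW07]. Each of these minimizers gives a strict local minimizer of the MPEC, which is a limit of local minimizers of $R(t)$. A diagonal sequence converges to the origin. Hence no scheme has the property of Theorem 5.1 for all smooth data.

**6. Particular Schemes.** The smoothing in [SU10] has the form $t\theta(z/t)$, as do those of Chen and Mangasarian [CM96]. For this form the criterion depends on a single exponent.

COROLLARY 6.1. *Let $\phi(z,\tau)=\tau\theta(z/\tau)$ satisfy Assumptions 3.1. The statements of Theorem 5.1 hold if and only if $\theta(u)-|u|\to0$ as $|u|\to\infty$ and*

$$\theta''(u)\asymp(1+|u|)^{-2-a}\quad\text{on }\mathbb R\qquad\text{for some } a\in(0,1].$$

*The statements of Theorem 5.2 hold if and only if, in addition, $a<1$.*

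*Proof.* By (T1), each tail of $\theta(u)-|u|$ is either eventually zero or asymptotic to $c_\pm|u|^{-a_\pm}$, with $c_\pm>0$ and $a_\pm\ge0$. In the latter case, $w\sim c_\pm\tau^{1+a_\pm}|z|^{-a_\pm}$ for fixed $z\neq0$. So (W1) can be achieved precisely when $a_+=a_-=a>0$, and then $t=\tau^{1+a}$. Since $w(0,\cdot)=\tau\theta(0)$, condition (W2) holds for some $K$ if and only if $a\le1$, and for every $K$ if and only if $a<1$.

Put $u=z/\tau$ and $\chi=\theta-u\theta'>0$. Then

$$\phi_s=\frac{\tau\chi}{1+a},\qquad \frac{\phi_{ss}}{\phi_s}=\frac{1+u^2\theta''/\chi}{1+a},\qquad t\phi_{zz}=\tau^a\theta'',\qquad \phi_{sz}=-\frac{u\theta''}{1+a}.$$

If $\theta''$ has a zero, then (W3) fails along the corresponding ray for every $K$ and every $\delta<a/(1+a)$.

Let $\theta''>0$. The tail expansion gives $\theta''\asymp(1+|u|)^{-2-a}$ and $u^2\theta''/\chi\to a$ as $|u|\to\infty$. Hence (W3) holds for large $|u|$ and every $K$. For bounded $|u|$, we have $\phi_{ss}\ge0$ and $\phi_s=O(\tau^{1-a})\,t\phi_{zz}$. There (W3) holds for some $K$ if $a=1$, and for every $K$ if $a<1$. □

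In these cases $\theta''/2$ is a probability density, and $a\le1$ means that its variance is infinite. An explicit smoothing that passes both tests is

$$\theta(u)=|u|+2(1+|u|)^{-1/2},\qquad \theta''(u)=\tfrac32(1+|u|)^{-5/2}.$$

The function $\theta(u)=\log(2\cosh u)$ is not subanalytic, but it fails by Lemma A.1.

If the width vanishes for each fixed $z\neq0$ and all small $t$, then (W1) is impossible. This rules out every scheme of our class that is exact outside a shrinking neighbourhood of the corner. For the two functions used in [SU10], a quadratic objective already shows the failure.

EXAMPLE 6.1. Let $\theta(u)=|u|$ outside $[-1,1]$, and let $\theta(u)$ be $(3+6u^2-u^4)/8$ or $1-\frac2\pi\cos\frac{\pi u}2$ inside. With $\theta_0=\theta(0)$, both choices satisfy $8\theta_0>1$ and $\theta_0\theta''(0)<1$. In scalar variables, consider

$$\min\ (x_1-16x_3)^2-x_2-x_3x_4\quad\text{s.t.}\quad 0\le x_1\perp x_2\ge0,\quad 0\le x_3\perp x_4\ge0 .$$

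The point $\theta_0t\,(8,0,\frac12,\frac12)$ is a KKT point of $R(t)$ with $\xi=(\frac12,\frac12\theta_0t)$. On the manifold $\Phi=0$ near this point, the objective is

$$(x_1-16x_3)^2+\tfrac14\big(z^2-\phi(z,t)^2\big),\qquad z=x_3-x_4 .$$

The second summand has the second derivative $(1-\theta_0\theta''(0))/2>0$ at $z=0$, so the SOSC holds. These points are never feasible for the MPEC. They converge to the origin, where $x_2$ can be increased with descent. Thus M-stationarity in the second order convergence theorem of [SU10] cannot be improved to strong stationarity.

Apart from the bound $w=O(t)$, Definition 3.2 concerns only a neighbourhood of the corner. This leaves room for exactness elsewhere.

COROLLARY 6.2. *Fix $\rho>0$. For $0<t<\rho^2/24$, the scheme*

$$x_{1j},x_{2j}\ge0,\qquad x_{1j}x_{2j}\le t\Big(1-\frac{(x_{1j}-x_{2j})^2}{\rho^2}\Big)_+^3$$

*is given by a wide function $\phi$ that satisfies Assumptions 3.1. For analytic data, the limits of its second order points that satisfy the MPEC-LICQ are therefore strongly stationary. Moreover, every strongly stationary point whose positive complementarity variables all exceed $\rho$ is a KKT point of each $R(t)$.*

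*Proof.* Put $\zeta=z/\rho$, $v=(1-\zeta^2)_+$ and $\phi=\sqrt{z^2+4tv^3}$. This function is semialgebraic, of class $C^2$, and equal to $|z|$ for $|z|\ge\rho$. Differentiation gives

$$\phi^3\phi_{zz}=4tv(1+\zeta^2+10\zeta^4)+48t^2\rho^{-2}v^4(\zeta^2-v)\ge2tv .$$

So $\phi(\cdot,t)$ is convex, and Assumptions 3.1 follow. For fixed $z\ne0$ we have $w/t\to2v^3/|z|$. Together with monotonicity in $|z|$, this gives (W1). Furthermore, $w(0,t)=2\sqrt t$ and

$$\phi_s-\phi_{ss}=4t^2v^6/\phi^3\le2t\phi_{zz},$$

so (W2) and (W3) hold with $K=2$.

At a point as in the last assertion, $\Phi_j$ is inactive for $j\in J$. For $j\notin J$, it equals $2\min(x_{1j},x_{2j})$ nearby. Together with the active bound, it can then represent a multiplier of either sign. This is the argument used for exactness in [SU10]. □

## REFERENCES

- [ATW07] M. Anitescu, P. Tseng, and S.J. Wright. Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties. *Math. Program.*, 110:337–371, 2007.
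- [BHP18] J. Bolte, A. Hochart, and E. Pauwels. Qualification conditions in semialgebraic programming. *SIAM J. Optim.*, 28:1867–1891, 2018.
- [BM26] E.G. Birgin and J.M. Martínez. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404, 2026.
- [BS00] J.F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.
- [CM96] C. Chen and O.L. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. *Comput. Optim. Appl.*, 5:97–138, 1996.
- [DM96] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.
- [FP99] M. Fukushima and J.-S. Pang. Convergence of a smoothing continuation method for mathematical programs with complementarity constraints. In *Ill-posed Variational Problems and Regularization Techniques*, pages 99–110. Springer, Berlin, 1999.
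- [GP02] L.M. Graña Drummond and Y. Peterzil. The central path in smooth convex semidefinite programs. *Optimization*, 51:207–233, 2002.
- [HKS13] T. Hoheisel, C. Kanzow, and A. Schwartz. Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. *Math. Program.*, 137:257–288, 2013.
- [KDB09] A. Kadrani, J.-P. Dussault, and A. Benchakroun. A new regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.*, 20:78–103, 2009.
- [KS13] C. Kanzow and A. Schwartz. A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. *SIAM J. Optim.*, 23:770–798, 2013.
- [KS15] C. Kanzow and A. Schwartz. The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. *Math. Oper. Res.*, 40:253–275, 2015.
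- [LR97] J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier*, 47:859–884, 1997.
- [LS25] S. Lämmel and V. Shikhman. On stability of the Scholtes regularization for mathematical programs with complementarity constraints. arXiv:2501.07383, 2025.
- [LS26] S. Lämmel and V. Shikhman. Solving mathematical programs with complementarity constraints by disjunctive regularizations. arXiv:2605.29757, 2026.
- [NL25] A. Nurkanović and S. Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835, 2025.
- [NPD23] A. Nurkanović, A. Pozharskiy, and M. Diehl. Solving mathematical programs with complementarity constraints arising in nonsmooth optimal control. arXiv:2312.11022, 2023.
- [Sch01] S. Scholtes. Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.*, 11:918–936, 2001.
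- [SS00] H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Math. Oper. Res.*, 25:1–22, 2000.
- [SU10] S. Steffensen (Veelken) and M. Ulbrich. A new relaxation scheme for mathematical programs with equilibrium constraints. *SIAM J. Optim.*, 20:2504–2539, 2010.

### Appendix A.

Relaxations that are too thin away from the corner fail even without convexity, smoothness or subanalyticity. The counterexample can be taken polynomial.

LEMMA A.1. *Let $C(t)\subset\mathbb R^2_+$ be closed sets that contain both half-axes and the point $(t,t)$. Suppose that there are $N,\gamma>0$ such that, for small $t$,*

$$\min(v_1,v_2)\,\max(v_1,v_2)^N\le t^{2+\gamma}\qquad\text{for all } v\in C(t)\cap[0,1]^2 .$$

*Let $M\ge3$ be an integer with $2(N+1)<\gamma(M-1)$. Then, for small $t$,*

$$f(x)=x_1^M-x_2+(x_3-x_4)^2-x_1x_3x_4$$

*has local minimizers on $C(t)\times C(t)$ that satisfy $x_3x_4>0$ and converge to the origin. The origin is not B-stationary for the corresponding MPEC.*

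*Proof.* Put $\rho=t^{2/(M-1)}/8$. For small $t$, both $(2\rho)^M$ and $t^{2+\gamma}\rho^{-N}$ are at most $\rho t^2/4$. Let $x$ minimize $f$ over the compact set

$$\{x\in C(t)^2\cap[0,1]^4:\ x_1\ge\rho\}.$$

On this set, $x_2\le\rho t^2/4$. Comparison with $(2\rho,0,t,t)$ gives $f(x)\le-\frac74\rho t^2$, and therefore $x_1x_3x_4\ge\frac32\rho t^2$. If $x_1=\rho$, then passing to $(2\rho,0,x_3,x_4)$ would lower $f$ by at least $\rho t^2$. Hence $x_1>\rho$.

Every accumulation point of these minimizers as $t\to0$ satisfies $x_2=0$, $x_3x_4=0$ and $f\le0$, so it is the origin. The auxiliary bounds are thus eventually inactive, and $x$ is a local minimizer on $C(t)^2$. Finally, $\partial f/\partial x_2=-1$ at the origin. □

The lemma applies to the scheme $\tau\theta(z/\tau)$ for every continuous $\theta$ with $\theta(0)>0$ and $0\le\theta(u)-|u|\le C(1+|u|)^{-a}$, where $a>1$. Indeed, its relaxed set satisfies $\min(v_1,v_2)\max(v_1,v_2)^a=O(\tau^{1+a})$, so we can take $t=\tau\theta(0)/2$, $N=a$ and any $\gamma\in(0,a-1)$.
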